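# Constrained Hardy Space Approximation: Asymptotics for Large Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Schneck bounded the accuracy of dispersion compensating mirrors by minimizing $\|R-R_{\rm desired}\|_{L^p(I_1)}$ over real symmetric $R\in H^\infty(\mathbb C^+)$ with $|R|\le1$ everywhere and $|R|\le\delta<1$ on a pump window $I_2$. He observed numerically that the minimum can be lowered by changing the delay $T$ in $R_{\rm desired}$. We determine how far it can be lowered.

Suppose that $R_{\rm desired}$ is unimodular with polynomial phase and that $I_2$ begins below an explicit frequency, as it does in Schneck's example. Then for large $T$ the minimum lies between two constant multiples of $\exp(-\gamma T-\kappa\sigma(\delta)T^{1/3})$. The numbers $\gamma$ and $\kappa$ are given by integrals that depend only on the two intervals, and $\sigma(\delta)$ is an eigenvalue of a perturbed Airy equation. Under a generic condition on the phase we also find the exponential rate for every position of the window, and we show that an arbitrarily small fixed loss in the target strictly increases this rate.

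## 1 Introduction and Motivation

Let $\mathbb C^+$ be the upper half-plane and $H^\infty(\mathbb C^+)$ the space of bounded analytic functions on it, which we identify with their boundary values. A function $R$ is real symmetric if $R(-x)=\overline{R(x)}$. Fix disjoint compact intervals $I_1=[a_1,a_2]$ and $I_2$ of positive length in $(0,\infty)$, a number $0<\delta<1$ and a real polynomial $\varphi$. For $T>0$ and $\theta\in\mathbb R$ put
$$R_T(x)=e^{i(Tx+\theta+\varphi(x))}.$$
We study the problem
$$\begin{array}{ll}\text{minimize}&\|R-\rho R_T\|_{L^p(I_1)}\\ \text{subject to}&R\in H^\infty(\mathbb C^+),\ R\text{ real symmetric},\\ &|R|\le1\text{ on }\mathbb R,\quad |R|\le\delta\text{ on }I_2,\end{array}\tag{R-OPT$_p$}$$
where $1\le p\le\infty$ and $\delta<\rho\le1$. Its optimal value is denoted by $\tau_p(T,\rho)$. The main case is the lossless one, $\tau_p(T)=\tau_p(T,1)$.

### 1.1 Motivation

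The lossless problem was posed by Schneck [13, Section 7.2]. The reflection coefficient of any dielectric mirror that meets the specification on the pump window $I_2$ is feasible. Hence no such mirror approximates $R_T$ on $I_1$ with an error below $\tau_p(T)$.

We orient the phase so that $T>0$ is a delay. In the notation of [13], $T$ corresponds to $|D_1|$, the constant phase $D_0$ is absorbed in $\theta$, and $\varphi$ contains the dispersion coefficients $D_2,\dots,D_l$.

The computed bound in [13] rules out the design goal for the chosen parameters. Further experiments reported there show that the minimum can be reduced by varying $D_1$, but that it hardly reacts to $D_0$. Delay has to be paid for with thickness, so one would like to know how much accuracy a given delay can buy.

### 1.2 Related problems

Pointwise constrained problems of this type are studied in [2, 12]. For an $L^2$ constraint, error rates as the constraint is relaxed are given in [1]. Passive approximation by Herglotz functions is treated in [7], and sum rule bounds for the thickness of mirrors in [8].

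The closest asymptotic results concern polynomials and entire functions. Fuchs [5] found the exact order of polynomial approximation to piecewise analytic functions on several intervals. Eremenko and Yuditskii [4] obtained exact asymptotics for $\operatorname{sgn}x$, and Shen and Strang [14] treated equiripple filters. A simpler version of the integrals (1) below occurs in Wu's work [16] on norm-constrained approximation of $1/x$. In (R-OPT$_p$) there is no bound on the degree or the type, and the competitors need not continue across the real axis.

Several of our tools are borrowed. Combining a global potential with a local model at a soft edge is familiar from orthogonal polynomials [3], as is correcting a nonanalytic approximation by a $\bar\partial$-equation [10]. Bounded multipliers that compensate phases in gaps go back to Widom [15]. The duality argument follows the classical pattern of [6, Chapter IV].

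### 1.3 Previous and new results

The papers [12, 13] treat fixed data. They prove existence, uniqueness and convergence of discretizations, but give no rate in $T$, and we know of no such rate elsewhere.

For $0\le b_1<a_1$ and $b_2>a_2$ let
$$Q(z)=\frac{(z^2-b_1^2)(z^2-b_2^2)}{(z^2-a_1^2)(z^2-a_2^2)},\qquad J_1=\int_{b_1}^{a_1}\sqrt{|Q|}\,dx,\qquad J_2=\int_{a_2}^{b_2}\sqrt{|Q|}\,dx.\tag1$$
By Lemma 8, the equations $J_1=J_2=c$ define an increasing family of intervals $(b_1(c),b_2(c))$, $0<c\le c_0$. The family starts from $I_1$ and ends when $b_1(c_0)=0$. Put
$$\gamma=\max\{c\le c_0:\ (b_1(c),b_2(c))\cap I_2=\emptyset\}.$$
We have $\gamma<c_0$ exactly when $\min I_2<b_2(c_0)$. In that case one of the points $b_j(\gamma)$ is an endpoint of $I_2$. With this $j$, and with $Q$ taken at $c=\gamma$, we put
$$\kappa=\frac1{|b_j'(\gamma)|}\left(\frac4{|Q'(b_j(\gamma))|}\right)^{1/3}.$$

Finally, let $\nu=\frac1{2\pi}\log\frac1\delta$. We call $s\in\mathbb R$ *admissible* if, for some $\beta\in\mathbb R$, the equation
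$$Y''=\left(\zeta+\frac{\beta}{\zeta-s}-\frac{1/4+\nu^2}{(\zeta-s)^2}\right)Y\tag2$$
has a solution without zeros in $\mathbb C^+$ such that $Y\sim(\zeta-s)^{1/2-i\nu}$ as $\zeta\to s$, and $Y\to0$ as $\zeta\to\infty$ along $\arg\zeta=2\pi/3$.

**Theorem 1.** *For each $0<\delta<1$ there is exactly one admissible number $s=\sigma(\delta)$. The function $\sigma$ is strictly increasing.*

**Theorem 2.** *Assume that $\min I_2<b_2(c_0)$. There are $C$ and $T_0$, depending only on $I_1,I_2,\delta,\varphi$, such that*
$$C^{-1}\le\tau_p(T)\,\exp\left(\gamma T+\kappa\sigma(\delta)T^{1/3}\right)\le C$$
*for all $T\ge T_0$, $\theta\in\mathbb R$ and $1\le p\le\infty$.*

Thus, under this assumption, the norm, the constant phase and the dispersion coefficients change the minimum only by a factor that stays bounded as $T\to\infty$. By Theorem 1, the term of order $T^{1/3}$ vanishes for at most one $\delta$.

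For lossy targets define
$$K=I_1\cup(-I_1),\qquad\Theta(z)=\frac1\pi\int_K\frac{d\xi}{|\xi-z|^2},\qquad\gamma_*=\Big(\max_{I_2\cup\{0\}}\Theta\Big)^{-1}.$$

**Theorem 3.** *Assume that $\varphi(x)+\varphi(-x)$ is not constant. For every position of $I_2$, uniformly in $\theta$ and $p$,*
$$\lim_{T\to\infty}\frac{\log\tau_p(T,\rho)}T=\begin{cases}-\gamma,&\rho=1,\\-\gamma_*,&\delta<\rho<1.\end{cases}$$
*Moreover, $\gamma_*>\gamma$. If $I_1$ is fixed and $\operatorname{dist}(I_1,I_2)\to0$, then $\gamma_*/\gamma\to2$.*

The paper is organized as follows. Section 2 fixes notation. In Section 3 we solve a model problem for the edge of the pump window, and in Section 4 we construct the potential behind (1). Sections 5 and 6 contain the lower and the upper bound, which give Theorems 1 and 2. Theorem 3 is proved in Section 7. In Section 8 we return to the mirror from [13].

## 2 Assumptions and notation

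We write $z=x+iy$ and $\pm A=A\cup(-A)$. Powers are taken with arguments in $[0,\pi]$. Constants $C$ never depend on $T$ or $\theta$. The harmonic measure of $\mathbb C^+$ at $z$ is $\omega_z$. For standard facts on Hardy spaces we refer to [6].

If $f$ is bounded and supported in a fixed bounded subset of $\overline{\mathbb C^+}$, its Cauchy transform $\mathcal Cf(z)=\frac1\pi\int f(\xi)(z-\xi)^{-1}dA(\xi)$ is continuous, and
$$\bar\partial\,\mathcal Cf=f,\qquad\|\mathcal Cf\|_\infty\le C\|f\|_{L^3(\mathbb C^+)}.\tag3$$

We also use the identity
$$|r^2-z^2|=2r|y|\qquad\text{for }|z|=r.\tag4$$
Together with the maximum principle, it shows that an entire function bounded by $C(1+|z|)^M|y|^{-M'}$ is a polynomial.

**Lemma 4.** *Let $f$ be analytic in $\mathbb C^+$ with $\Re f\ge0$. Then $\int|f|^{1/2}d\omega_z\le\sqrt2\,|f(z)|^{1/2}$. If $|f|\le M$ a.e. on $A\subset\mathbb R$, then $|f(z)|\le2M/\omega_z(A)$.*

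*Proof.* The first claim follows from $|f|^{1/2}\le\sqrt2\,\Re f^{1/2}$. The bounded function $M/(f+M)$ has positive real part, which is at least $1/2$ on $A$. Hence $M/|f(z)+M|\ge\omega_z(A)/2$, and $|f|\le|f+M|$. ∎

## 3 Edge problem

Let $\mathcal E(\zeta)=\exp(-\frac43\zeta^{3/2})$. Let $g_s=\delta$ on $(-\infty,s]$ and $g_s=1$ on $(s,\infty)$. We look for functions $F$ with $|F|\le g_s$ on $\mathbb R$ that approach $1$ as fast as $\mathcal E$ decays, and we make $s$ as large as possible.

To be precise, consider the disks
$$\Delta_s(x)=\{\xi\in\mathbb C:|1-\mathcal E(x)\xi|\le g_s(x)\}.$$
They lie in $\{|\xi|\le2\}$ for $x\le0$ and in $\{\Re\xi\ge0\}$ for $x>0$. Let $\mathcal A_s$ be the set of analytic functions $k$ on $\mathbb C^+$ with $\Re k\ge-2$ and $k(x)\in\Delta_s(x)$ a.e.

**Proposition 5.** *There is a largest $s$ with $\mathcal A_s\ne\emptyset$. This $s$ is admissible, and $|1-\mathcal Ek|=g_s$ a.e. for every $k\in\mathcal A_s$.*

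*Proof. Step 1: The maximum exists.* Let $A(\zeta)=\int_\zeta^\infty\operatorname{Ai}$. This entire function has order $3/2$ and tends to $1$ along the negative axis. It is $O(|\zeta^{-3/4}e^{-\frac23\zeta^{3/2}}|)$ for $0\le\arg\zeta\le3\pi/4$, see [11, Chapter 11]. Also $0<A<2$ on $\mathbb R$: the areas of successive arches of $\operatorname{Ai}$ decrease [9], and the maximum of $A$, at the largest zero of $\operatorname{Ai}$, is $1.27\ldots$

Put $k_0(\zeta)=A(2^{2/3}\zeta)/\mathcal E(\zeta)$. The Phragmén–Lindelöf principle in $3\pi/4\le\arg\zeta\le\pi$ shows that $k_0\in H^\infty(\mathbb C^+)$. Thus $k_0\in\mathcal A_s$ for sufficiently negative $s$.

For any $k\in\mathcal A_s$, Lemma 4 applied to $k+2$ on the negative axis gives
$$|k(\zeta)|\le C|\zeta|/\Im\zeta\tag5$$
with an absolute constant. Since $\Re k\ge(1-\delta)/\mathcal E$ on $(0,s)$, the Poisson inequality for $\Re k+2$ at $\zeta=i$ bounds $s$ from above.

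The functions $k_n=nk/(n+2+k)$ are bounded, satisfy $|k_n|\le|k|$ and tend to $k$. Apply the maximum principle to $(r^2-\zeta^2)k_n$ on half-disks, using (4), (5) and $|k|\le2/|\mathcal E|$ on $\mathbb R$. It follows that all members of all $\mathcal A_s$ are uniformly bounded on bounded sets. A sequence that maximizes $s$ therefore has a locally uniformly convergent subsequence, whose boundary values converge weakly* on bounded intervals. Since the disks are convex, the supremum is attained.

From now on $s$ is maximal, $k\in\mathcal A_s$, and $F=1-\mathcal Ek$.

*Step 2: Duality.* Let $U$ consist of those $f\in C(\mathbb R\cup\{\infty\})$ for which
$$\inf_x\operatorname{dist}\big(k_0(x)+f(x),\mathbb C\setminus\Delta_s(x)\big)>0.$$
This set is open and convex. It is not empty: $f=\delta/2$ works for large $|x|$, the choice $f=1/\mathcal E-k_0$ works on compact sets, and a partition of unity joins the two.

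No $f\in U$ belongs to $H^\infty(\mathbb C^+)$. Otherwise continuity at $s$ would give $k_0+f\in\mathcal A_{s'}$ for some $s'>s$. By the theorems of Hahn–Banach and of F. and M. Riesz, there is a nonzero $\lambda\in H^1(\mathbb C^+)$ with $\Re\int\lambda f\,dx\ge0$ on $U$. Since $\int\lambda k_0\,dx=0$, we have
$$\Re\int\lambda\xi\,dx\ge0\tag6$$
for $\xi\in k_0+U$.

Every bounded measurable $\xi$ with $\xi(x)\in\Delta_s(x)$ is a bounded a.e. limit of elements of $k_0+U$. To see this, approximate $\xi$ by continuous selections on compact subsets of $\mathbb R\setminus\{s\}$, and blend these with a fixed element of $k_0+U$ by cutoff functions with maximum less than $1$. So (6) holds for all such $\xi$.

Put $h=\lambda/\mathcal E$ and
$$\mu(x)=\min_{\xi\in\Delta_s(x)}\Re(\lambda(x)\xi)=\Re h(x)-g_s(x)|h(x)|.$$
The function $\mu$ is integrable on every half-line $(-\infty,n)$. For $x>s_+=\max\{s,0\}$ we have $0\in\Delta_s(x)$, so $\mu(x)\le0$. In (6) take the pointwise minimizer on $(-\infty,n)$ and $0$ elsewhere, and let $n\to\infty$. We find that $\mu\in L^1(\mathbb R)$ and $\int\mu\ge0$.

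For $x>s_+$ the nonzero points of $\Delta_s(x)$ are described by $\Re(1/\xi)\ge\mathcal E(x)/2$. Since $1/k_n=(1+2/n)/k+1/n$, we get $k_n(x)\in\Delta_s(x)$ and $\Re(\lambda k_n)\ge\mu$ there. For $x\le s_+$ we have $|k_n|\le C$. As $\int\lambda k_n\,dx=0$, Fatou's lemma yields
$$\int\Re(\lambda k)\,dx\le0\le\int\mu\,dx.$$
But $\Re(\lambda k)\ge\mu$, so equality holds a.e. Because $h\ne0$ a.e., this means
$$|F|=g_s,\qquad hF\ge0\qquad\text{a.e. on }\mathbb R.\tag7$$

*Step 3: Analytic continuation.* Let $N=hF$ and $S=(\zeta-s)^{-2i\nu}F$. The analytic functions $N$, $NS$ and $N/S=(\zeta-s)^{2i\nu}h$ take their boundary values in $L^1_{\rm loc}$. By (7), $N$ is real and $|S|=1$ on $\mathbb R$, so $NS=\overline{N/S}$ there. By Morera's theorem $N$ and $NS$ extend to entire functions. Since $S$ is bounded on bounded subsets of $\mathbb C^+$, it is analytic across $\mathbb R$. Hence
$$\Pi=-i(\zeta-s)hF'=N\cdot\big(2\nu-i(\zeta-s)S'/S\big)$$
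is analytic on $\overline{\mathbb C^+}$ and real on $\mathbb R$. It is therefore entire.

Now $hF'=\lambda(2\zeta^{1/2}k-k')$ and $|\lambda|\le C/\Im\zeta$. By (5), Cauchy's estimate and the remark after (4), $\Pi$ is a polynomial. The same estimates give $\Pi(iy)=O(y^{1/2})$, so $\Pi$ is constant. The constant is not zero, because $F$ is not constant. Thus $h$ has no zeros in $\mathbb C^+$, and $N$ has none on $\mathbb R$.

*Step 4: The differential equation.* Let $Y$ be a constant multiple of a square root of
$$(\zeta-s)h=(\zeta-s)^{1-2i\nu}N/S=i\Pi/F',$$
normalized by $Y\sim(\zeta-s)^{1/2-i\nu}$. It has no zeros in $\overline{\mathbb C^+}\setminus\{s\}$. It tends to $0$ along $\arg\zeta=2\pi/3$, since $h=\lambda/\mathcal E$.

The function $V=Y''/Y$ is $-\frac12$ times the Schwarzian derivative of $F$. It is real on $\mathbb R\setminus\{s\}$, because $F$ maps both half-lines into circles. By reflection and the form of $Y$ at $s$,
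$$V=V_0+\frac\beta{\zeta-s}-\frac{1/4+\nu^2}{(\zeta-s)^2}$$
with $\beta$ real and $V_0$ entire.

Since $\lambda\in H^1$ has no zeros, $\log|\lambda|$ is a difference of positive harmonic functions. By Harnack's inequality its derivatives of order $j$ are $O((1+|\zeta|)^2(\Im\zeta)^{-j-1})$. So $V_0$ is a polynomial.

For large $\zeta$ in $\pi/4\le\arg\zeta\le3\pi/4$, the constancy of $\Pi$ gives $C^{-1}|\zeta|^{-3/2}\le|\lambda|\le C|\zeta|^{-1}$. Hence $(\log\lambda)^{(j)}=O(|\zeta|^{-j}\log|\zeta|)$ on the imaginary axis. There we obtain $Y'/Y=\zeta^{1/2}+O(|\zeta|^{-1}\log|\zeta|)$ and $V=\zeta+o(1)$. Thus $V_0=\zeta$, which is (2). ∎

In the next two lemmas, and in Sections 4–6, $s$ is *any* admissible number.

**Lemma 6.** *There are analytic functions $F_*=1-\mathcal Ek_*$ and $h$ on $\mathbb C^+$, bounded on bounded sets, and constants $\alpha,\alpha'\neq0$ with the following properties.*

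1. *On $\mathbb R\setminus\{s\}$ we have $|F_*|=g_s$ and $hF_*>0$.*
2. *$h\mathcal E\sim\alpha'\zeta^{-3/2}$ as $\zeta\to\infty$, uniformly in $\overline{\mathbb C^+}$.*
3. *$k_*$ is bounded, and $k_*\to\alpha$ along every ray with $0\le\arg\zeta<\pi$.*
4. *On each half-line $(-\infty,X]$, the function $|(\arg F_*)'(x)|$ is comparable to $|x-s|^{-1}+|x-s|^{1/2}$.*

*Proof.* By the Frobenius method, $Y=(\zeta-s)^{1/2-i\nu}Z(\zeta)$ with $Z$ entire and $Z(s)=1$. A second solution is $\widetilde Y=(\zeta-s)^{1/2+i\nu}\overline{Z(\bar\zeta)}$. Their Wronskian is $2i\nu$, so $Z$ has no real zeros. For a real constant $\vartheta$ put
$$F_*=e^{i\vartheta}\widetilde Y/Y,\qquad h=e^{-i\vartheta}Y^2/(\zeta-s).$$
Then $F_*'=2i\nu e^{i\vartheta}/Y^2$. On $\mathbb R\setminus\{s\}$ we have $hF_*=|Z|^2$, and property 1 follows from $e^{-2\pi\nu}=\delta$.

The solution $Y$ is recessive along $\arg\zeta=2\pi/3$. The Liouville–Green approximation [11, Chapter 6, Theorem 11.1] gives
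$$Y\sim\text{const}\cdot\zeta^{-1/4}e^{\frac23\zeta^{3/2}}$$
uniformly in closed subsectors of $|\arg\zeta-2\pi/3|<\pi$, and in particular in $\overline{\mathbb C^+}$. This proves properties 2 and 4. It also shows that $F_*'\sim-\alpha\mathcal E'$ with $\alpha\neq0$.

Choose $\vartheta$ so that $F_*(+\infty)=1$. In any sector $0\le\arg\zeta\le\pi-\epsilon$ we have $|\sqrt\zeta|\le C\Re\sqrt\zeta$, and hence $\int_0^\infty|\mathcal E'(\zeta+\xi)|\,d\xi\le C|\mathcal E(\zeta)|$. Integrating $F_*'$ along horizontal rays gives $k_*\to\alpha$ in that sector. On the negative axis $|k_*|\le2$, and the Phragmén–Lindelöf principle completes the proof of property 3. ∎

The function $F_*$ saturates its constraint. Averaging creates the room that we need for the upper bound.

**Lemma 7.** *For $0<\epsilon\le1$ let $F_\epsilon(\zeta)=\frac1\epsilon\int_0^\epsilon F_*(\zeta+\xi)\,d\xi$. Then $|F_\epsilon|\le1$ on $\mathbb R$, and*
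$$|1-F_\epsilon(\zeta)|\le\frac{C|\mathcal E(\zeta)|}{1+\epsilon\,\Re\sqrt\zeta}.\tag8$$
*For each $X$ there is $d>0$ such that*
$$|F_\epsilon(x)|\le g_{s-\epsilon}(x)-d\min\{1,\epsilon^2|x|\},\qquad x\le X.\tag9$$
*The constants $C$ and $d$ do not depend on $\epsilon$.*

*Proof.* The first claim is clear. Estimate (8) follows from the boundedness of $k_*$ and from $|\mathcal E(\zeta+\xi)|\le|\mathcal E(\zeta)|e^{-2\xi\Re\sqrt\zeta}$ for $\xi\ge0$.

On $[x,x+\epsilon]$ we have $\delta\le|F_*|\le g_{s-\epsilon}(x)$. Either the first or the last quarter of this interval has distance at least $\epsilon/4$ from $s$. Call it $I$. On $I$ the modulus of $F_*$ is constant. By Lemma 6, $\ell\le|(\arg F_*)'|\le C\ell$ on $I$, with some $\ell\ge C^{-1}|x|^{1/2}$.

Consequently, on a fixed fraction of $I$, the argument of $F_*$ differs modulo $2\pi$ from any prescribed angle by at least $C^{-1}\min\{1,\ell\epsilon\}$. Take for this angle the argument of $F_\epsilon(x)$ and average the cosine of the difference. This gives (9). ∎

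## 4 The potential

**Lemma 8.** *The solutions of $J_1=J_2$ form a continuous curve $(b_1(c),b_2(c))$, parametrized by $c=J_1\in(0,c_0]$. It is smooth on $(0,c_0)$ with $b_1'<0<b_2'$. Moreover, $b_1(c_0)=0$, and $b_j(c)\to a_j$ as $c\to0$. The number $c_0$ depends continuously on $a_1,a_2$.*

*Proof.* Let $\langle\cdot\rangle_j$ be the mean with respect to $\sqrt{|Q|}\,dx$ over the interval that defines $J_j$. Then
$$\partial_{b_1}\log J_j=-\Big\langle\frac{b_1}{x^2-b_1^2}\Big\rangle_j<0\quad(b_1>0),\qquad\partial_{b_2}\log J_j=\Big\langle\frac{b_2}{b_2^2-x^2}\Big\rangle_j>0.$$
The first interval lies to the left of the second, so both partial derivatives of $\log(J_1/J_2)$ are negative.

Fix $b_1$. As $b_2\downarrow a_2$ we have $J_1/J_2\to\infty$. As $b_2\to\infty$ we have $J_1=O(b_2)$ and $J_2\ge C^{-1}b_2\log b_2$. So exactly one $b_2$ solves $J_1=J_2$, and it depends continuously on $b_1,a_1,a_2$.

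For $b_1>0$ the implicit function theorem gives $db_2/db_1<0$, and therefore $dc/db_1<0$. As $b_1\uparrow a_1$, the point $b_2$ stays bounded and $c=J_1\to0$. Then $J_2\to0$ forces $b_2\to a_2$. ∎

For $0<c\le c_0$ we divide the real line into the bands $K$, the four gaps $\Gamma=\pm(b_1,a_1)\cup\pm(a_2,b_2)$, and the rest $\Lambda=\mathbb R\setminus\pm(b_1,b_2)$.

The function $Q$ is a product of four factors $(z-b)/(z-a)$, one for each gap. Up to sign, the argument of a factor is the angle under which its gap is seen from $z$. Hence $|\arg Q|<\pi$ and $\Re\sqrt Q>0$ in $\mathbb C^+$ for the principal root. Put
$$w(z)=-i\int_0^z\sqrt Q\,d\xi,\qquad u=\Re w.$$
Then $w(-\bar z)=\overline{w(z)}$, the function $w+iz$ is bounded, and $\Im w$ is constant on each gap. From $J_1=J_2=c$ and $u_y=\Re\sqrt Q$ we get
$$u=-c\text{ on }K,\qquad-c<u<0\text{ on }\Gamma,\qquad u=0\text{ on }\Lambda,\qquad u_y>0\text{ in }\mathbb C^+.\tag{10}$$
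Also $u\ge y-c$ by the maximum principle. Thus $u(z)>0$ for $z\in\mathbb C^+$ whenever $x\in\Lambda$ or $y>c$.

In what follows $T\to\infty$, and $c$ may depend on $T$ but tends to some $\bar c\in(0,c_0)$. We need three constructions.

*Cutoff.* Let $\Phi_+(z)=e^{i(\theta+\varphi(z))}$ and $\Phi_-(z)=\overline{\Phi_+(-\bar z)}$. Choose a smooth function $0\le\chi\le1$ with compact support in $\{x>0\}$ that equals $1$ near the rectangle $[b_1(\bar c),b_2(\bar c)]\times[0,\bar c]$. Put
$$\Phi(z)=\chi(z)\Phi_+(z)+\chi(-\bar z)\Phi_-(z).$$
For large $T$, and also at $c=\bar c$, we have $u>0$ on $\mathbb C^+\cap\operatorname{supp}\bar\partial\Phi$. By dominated convergence,
$$\|e^{-Tw}\bar\partial\Phi\|_{L^3(\mathbb C^+)}\to0.\tag{11}$$

*Multipliers.* Let a real function be given on $\Gamma$ that is Lipschitz on each gap, uniformly in $T$. Then there is $m\in H^\infty(\mathbb C^+)$ with $C^{-1}\le|m|\le C$ whose argument on $\Gamma$ equals this function modulo $2\pi$. Indeed, subtract a suitable multiple of $2\pi$ on each gap, and extend the result to a uniformly Lipschitz function $\psi$ supported in a fixed interval. Its conjugate function $\tilde\psi$ is uniformly bounded, and $m=e^{i(\psi+i\tilde\psi)}$ works.

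*Local coordinates.* The edges $b=b_1$ and $b=-b_2$ have a gap on their right. Since $Q$ has a simple zero at $b$, we can write
$$w(z)-w(b)=-\tfrac43t(z)^{3/2}.$$
Here $t$ is conformal near $b$, real on $\mathbb R$ and smooth in $c$, with $t'(b)=(|Q'(b)|/4)^{1/3}$. With $\zeta=T^{2/3}t(z)$ we have
$$e^{Tw(z)}=e^{Tw(b)}\mathcal E(\zeta),\qquad|e^{Tw(b)}|=1.\tag{12}$$

Suppose now that $\gamma<c_0$. At $c=\gamma$ one of these two edges is the right endpoint $x_*$ of $I_2$ or of $-I_2$. We call it the *active* edge. In its coordinate, the function $c\mapsto t(x_*)$ vanishes at $\gamma$ and has derivative $1/\kappa$ there. So for $0\le\epsilon\le1$ and large $T$ there is $c=c(T,\epsilon)$ near $\gamma$ with
$$T^{2/3}t(x_*)=s-\epsilon,\qquad T\,c(T,\epsilon)=\gamma T+\kappa(s-\epsilon)T^{1/3}+O(T^{-1/3}).\tag{13}$$

## 5 Lower bound

**Proposition 9.** *If $\gamma<c_0$, then $\tau_1(T)\ge C^{-1}\exp(-\gamma T-\kappa sT^{1/3})$ for large $T$.*

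We first show that the constraint $|R|\le1$ carries a small error on $K$ into the gaps.

**Lemma 10.** *Consider a sequence $T\to\infty$ with $c\to\bar c\in(0,c_0)$, and functions $F=e^{-iTz}R$ with $\|R\|_{H^\infty}\le1$. Suppose that $e^{cT}\|F-\Phi\|_{L^1(K)}\to0$. Then $k=(\Phi-F)e^{-Tw}$ tends to $0$ pointwise in $\mathbb C^+$, and $|k(z)|\le C/y$ on bounded subsets of $\mathbb C^+$.*

*Proof.* Choose a multiplier $m$ with $m\Phi e^{-Tw}>0$ on $\Gamma$, and let $v=\mathcal C(me^{-Tw}\bar\partial\Phi)$. By (3) and (11), $\|v\|_\infty\to0$. The function $W=mk-v$ lies in $H^\infty(\mathbb C^+)$, and $\|W\|_{L^1(K)}\to0$.

On $\Lambda$ we have $|k|\le2$. On $\Gamma$ we have
$$\Re(mk)=m\Phi e^{-Tw}\,\Re(1-F/\Phi)\ge0,$$
because $|F|\le1=|\Phi|$ there. So $\Re W\ge-M$ on $\mathbb R\setminus K$ with a fixed $M>0$. Let
$$P(z)=\frac1{\pi i}\int_K\frac{|W(\xi)|}{\xi-z}\,d\xi.$$
Its real part is the Poisson integral of $|W|\mathbf 1_K$, and $|P|\le C/\operatorname{dist}(z,K)$. Hence $W+P+M$ has nonnegative real part and is uniformly bounded on $\Lambda$. By Lemma 4, $|W|\le C/y$ on bounded sets. The same follows for $k$.

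Now fix $z$. The first part of Lemma 4, applied to $W+P+M$ and to $P+M$, shows that $\int\log^+|W|\,d\omega_z$ stays bounded. By Jensen's inequality, $\int_K\log|W|\,d\omega_z\to-\infty$. Since $\log|W(z)|\le\int\log|W|\,d\omega_z$, we get $W(z)\to0$, and so $k(z)\to0$. ∎

This proof uses no symmetry of $R$ and no relation between $\Phi_+$ and $\Phi_-$.

*Proof of Proposition 9.* Take $c=c(T,0)$. If the claim fails, then by (13) there is a sequence of $T\to\infty$, phases $\theta$ and feasible $R$ with $e^{cT}\|R-R_T\|_{L^1(I_1)}\to0$. By real symmetry, Lemma 10 applies.

We work at the active edge, in a fixed half-disk $|t|<r$, $\Im t>0$. Take $r$ so small that $\Phi$ equals $\Phi_+$ or $\Phi_-$ there, and that the points with $-r<t\le t(x_*)$ belong to $\pm I_2$. Then $f=F/\Phi$ satisfies $|f|\le g_s(\zeta)$ on the diameter. By (12) and Lemma 10,
$$f=1-\mathcal E(\zeta)\tilde k,\qquad|\tilde k|\le C/\Im t,\qquad\tilde k\to0\text{ pointwise}.$$
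The convergence is locally uniform by Montel's theorem, so it does not matter that the coordinate $t$ varies with $c$.

Consider the bounded analytic function
$$G(t)=T(r^2-t^2)\,h(\zeta)\,\big(F_*(\zeta)-f\big)=T(r^2-t^2)\,(h\mathcal E)(\zeta)\,\big(\tilde k-k_*(\zeta)\big).$$
On the diameter $\Re G\ge0$, because $hF_*=|h|g_s\ge|hf|$. On the semicircle $|G|\le C$ by (4) and Lemma 6, since $T\zeta^{-3/2}=t^{-3/2}$. Therefore $\Re G\ge-C$ in the half-disk. Passing to the limit, we obtain
$$\Re\left(-\alpha\alpha'(r^2-t^2)\,t^{-3/2}\right)\ge-C.$$
But the argument of $t^{-3/2}$ runs through an interval of length $3\pi/2$. So the left side tends to $-\infty$ as $t\to0$ along some ray, a contradiction. ∎

## 6 Upper bound

**Proposition 11.**

1. *If $\gamma<c_0$, then $\tau_\infty(T)\le C\exp(-\gamma T-\kappa sT^{1/3})$ for large $T$.*
2. *For any position of $I_2$ and any fixed $0<c<\gamma$, we have $\tau_\infty(T)\le Ce^{-cT}$ for large $T$.*

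*Proof.* Let $\epsilon=LT^{-1/3}$ with a constant $L\ge1$ to be chosen. In case 1 take $c=c(T,\epsilon)$ and $\bar c=\gamma$. In case 2 take $\bar c=c$. By (13), it suffices in both cases to prove $\tau_\infty(T)\le Ce^{-cT}$. The constants in the construction do not depend on $L$, once $T$ is large enough in terms of $L$.

*Construction.* Around the four points $\pm b_j(\bar c)$ choose disjoint disks $B$ of a small radius $2r$ that miss $K$. They shall also miss $\pm I_2$, except for the two disks centered at $\pm x_*$ in case 1. Let $0\le\psi_B\le1$ be smooth, supported in $B$, and equal to $1$ on the concentric disk of radius $r$. Choose $\chi$ with
$$\mathbb R\cap\operatorname{supp}\chi\subset(b_1(\bar c)-r,\,b_2(\bar c)+r).$$

On the disks at $b_1$ and $-b_2$ put $f_B(z)=F_\epsilon(T^{2/3}t(z))$. On their mirror images put $f_{-B}(z)=\overline{f_B(-\bar z)}$. For real $x$ in a mirror image, $t$ and $\zeta$ denote the values at $-x$. Let
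$$F_0=\Phi\cdot\Big(1-\sum_B\psi_B(1-f_B)\Big),\qquad H=m\,e^{Tw}\,\frac{(z^2-b_1^2)(b_2^2-z^2)}{(z+i)^4},$$
where the multiplier $m$ makes $H/\Phi$ positive on $\Gamma$. By (10), $|H|\le C$ on $\mathbb R$ and $|H|\le C|t|$ on $B\cap\mathbb R$.

The function $\bar\partial F_0$ vanishes in fixed neighborhoods of the four edges. Since $\Re\sqrt t\ge C^{-1}y$, (8) and (12) give
$$\left|\frac{\bar\partial F_0}{H}\right|\le C|e^{-Tw}\bar\partial\Phi|+\frac C{1+Ly}$$
on its support. Put $v=\mathcal C(\bar\partial F_0/H)$. By (3) and (11), for any $\eta>0$ we can choose $L$ such that $\|v\|_\infty\le\eta/4$ for large $T$. The function
$$F=F_0-H(\eta+v)$$
is analytic, and $e^{iTz}F\in H^\infty(\mathbb C^+)$.

*Constraints.* By (8) we can fix $X>\max\{s,0\}$, independent of $\epsilon$, with $|1-F_\epsilon|\le1/4$ on $[X,\infty)$. We claim that for a sufficiently small $\eta$, independent of $L$ and $T$, we have $|F|\le1$ on $\mathbb R\setminus K$ and $|F|\le\delta$ on $\pm I_2$. There are three kinds of points.

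(a) Let $x\in B$ with $\zeta\le X$. For large $T$, either $\psi_B(x)=1$ or $\Phi(x)=0$. Thus $|F_0(x)|\le|F_\epsilon(\zeta)|$. Since $\epsilon^2|\zeta|=L^2|t|\ge|t|$, (9) gives
$$|F(x)|\le g_{s-\epsilon}(\zeta)-d\min\{1,|t|\}+C\eta|t|\le g_{s-\epsilon}(\zeta).$$
By (13), every point of $B\cap\pm I_2$ has $\zeta\le s-\epsilon$, so the last bound equals $\delta$ there.

(b) Let $x\in\Lambda$ lie outside the disks. Then $F_0(x)=0$ and $|F(x)|\le C\eta\le\delta$.

(c) The remaining points lie in $\Gamma\setminus\pm I_2$. There $f_0=F_0/\Phi$ satisfies $|f_0|\le1$ and $|1-f_0|\le1/4$. With $\mu=\eta H/\Phi\in(0,C\eta]$ we have $F/\Phi=f_0-\mu(1+v/\eta)$. Therefore
$$|F|^2\le1-\tfrac78\mu+\tfrac{25}{16}\mu^2\le1.$$

This proves the claim. On $K$ we have $F_0=\Phi$, and so $|F-\Phi|\le C_1e^{-cT}$. The function $R=e^{iTz}F/(1+C_1e^{-cT})$ satisfies the modulus constraints on $\mathbb R$ and on $\pm I_2$. Its symmetrization $(R(z)+\overline{R(-\bar z)})/2$ is feasible and has error at most $2C_1e^{-cT}$. ∎

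*Proof of Theorems 1 and 2.* By Proposition 5 an admissible $s$ exists. By Hölder's inequality, $C^{-1}\tau_1\le\tau_p\le C\tau_\infty$. So Propositions 9 and 11 give the estimate of Theorem 2 with any admissible $s$ in place of $\sigma(\delta)$.

Applied to one configuration with $\gamma<c_0$, this estimate shows that there is only one admissible number. Hence $\sigma(\delta)$ is the maximal $s$ of Proposition 5.

The sets $\mathcal A_s$ grow with $\delta$, so $\sigma(\delta')\le\sigma(\delta)$ for $\delta'<\delta$. If equality held, an extremal $k$ for $\delta'$ would also be extremal for $\delta$. This contradicts the last assertion of Proposition 5. ∎

## 7 Distant windows and lossy targets

If the pump window is far away, the rate is set by the transition from $\Phi_-$ to $\Phi_+$ near the origin. The hypothesis of Theorem 3 says that $\Phi_+$ is not real symmetric on any interval around $0$, whatever $\theta$ is.

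To use this, we move the center of symmetry. For small $\epsilon>0$, the set $K$ contains
$$K_\epsilon=\{x:\ x+\epsilon\in\pm[a_1+\epsilon,a_2-\epsilon]\},$$
which is a pair of symmetric bands in the variable $z+\epsilon$.

*Proof of Theorem 3.* In the lower bounds we argue along sequences $T\to\infty$, and we may assume that $e^{i\theta}$ converges. In limits, $\Phi_+$ is taken with the limiting phase. As before, $F=e^{-iTz}R$.

*The case $\rho=1$.* By Theorem 2 and Proposition 11, only the lower bound for $\gamma=c_0$ remains. Suppose that feasible functions have $L^1$ errors at most $e^{-c'T}$ with $c'>c_0$.

By Lemma 8 we can fix $\epsilon$ so small that the number $c_0$ belonging to $K_\epsilon$ is less than $c'$. Choose $c$ just below that number, so that the corresponding $b_1(c)$ is less than $\epsilon/2$. Apply Lemma 10 to $K_\epsilon$ in the variable $z+\epsilon$. The shifted potential $u$ is negative on $[-\epsilon/2,\epsilon/2]$, so for $x$ in this interval
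$$|(F-\Phi_+)(x+i/T)|\le CTe^{Tu(x+i/T)}\to0.$$
Since $F(-\bar z)=\overline{F(z)}$, the limit $\Phi_+$ is real symmetric near $0$, a contradiction.

*The case $\rho<1$, upper bound.* For $0<c<1/\Theta(0)$ we replace the potential by
$$w(z)=-iz-\frac c{\pi i}\int_K\frac{d\xi}{\xi-z},\qquad u=\Re w=y\,(1-c\,\Theta(z)).$$
Here $u-y$ is bounded, with boundary values $-c\mathbf 1_K$. The function $\Theta$ increases on $[0,a_1)$, decreases on $(a_2,\infty)$, and decreases in $y$. Thus $\{x>0:c\,\Theta(x)>1\}$ is an interval $(b_1,b_2)\supset I_1$ with $b_1>0$, and $u>0$ above the complement of $\pm(b_1,b_2)$.

Define $\Phi$ as in Section 4 with this interval. Then (11) holds again, and
$$F_T=\rho\left(\Phi-e^{Tw}\,\mathcal C(e^{-Tw}\bar\partial\Phi)\right)$$
is analytic, with $e^{iTz}F_T$ bounded and $|F_T-\rho\Phi|=o(1)\,e^{Tu}$.

If $c<\gamma_*$, we can choose $\chi$ to vanish on $I_2$. Since $\rho<1$, the symmetrization of $e^{iTz}F_T$ is then feasible for large $T$. Hence $\tau_\infty(T,\rho)\le e^{-cT}$.

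*The case $\rho<1$, lower bound.* Suppose that feasible functions have $L^1$ errors at most $e^{-c'T}$ with $c'>\gamma_*$, and let $c<\min\{c',1/\Theta(0)\}$. The $H^\infty$ functions $(F-F_T)e^{-Tw}$ are bounded in $L^\infty(\mathbb R\setminus K)$ and in $L^1(K)$. By the Poisson formula they are uniformly bounded away from $K$.

Hence $|F-\rho\Phi_+|\le Ce^{Tu}$ in a small half-disk around any $x_0\in(b_1,b_2)\setminus I_1$. Inside this half-disk $u<0$. So $F\to\rho\Phi_+$ boundedly there, and weakly* on its diameter.

If $\gamma_*<1/\Theta(0)$, we can take $c>\gamma_*$ and $x_0$ in the interior of $I_2$. Then $\rho\le\delta$, a contradiction. If $\gamma_*=1/\Theta(0)$, we apply the argument to $K_\epsilon$. For small $\epsilon$ its value of $1/\Theta(0)$ is less than $c'$, and as $c$ approaches this value, $b_1\to0$. We may therefore take $x_0=0$ in the original variable. Again $\Phi_+$ would be real symmetric near $0$.

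*Comparison of the exponents.* Let $u$ be the potential of Section 4 for $c=\gamma$. Then $I_2\cup\{0\}\subset\Lambda$. For $x\in\Lambda$, (10) and the Poisson formula give
$$0<\frac{u(z)}y=1-\frac1\pi\int_{K\cup\Gamma}\frac{|u(\xi)|}{|\xi-z|^2}\,d\xi.$$
Let $y\to0$. The gaps contribute a positive amount, so $\gamma\,\Theta(x)<1$. Thus $\gamma<\gamma_*$.

Finally let $\ell=\operatorname{dist}(I_1,I_2)\to0$. Then $\gamma_*\sim\pi\ell$. All gaps shrink, and on the gap between $I_1$ and $I_2$ we have $|Q|=(1+o(1))|x-b_j|/|x-a_j|$. Hence
$$\gamma\sim\ell\int_0^1\sqrt{\frac{1-\xi}{\xi}}\,d\xi=\frac{\pi\ell}2.\qquad∎$$

## 8 Example: Dispersion compensating mirror

The mirror in [13, Section 7.2] has $I_1=[1.8931,2.5839]$ and $I_2=[2.7299,2.8114]$, in $\mathrm{fs}^{-1}$, and $\delta=0.05$. For $b_2=2.7299$ the equation $J_1=J_2$ gives $b_1\approx1.75>0$, so Theorem 2 applies. The coefficient of $x^4$ in the phase is not zero, so Theorem 3 applies as well. Approximate values of the constants are
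$$\gamma\approx0.25\ \mathrm{fs}^{-1},\qquad\kappa\approx1.5\ \mathrm{fs}^{-1/3},\qquad\gamma_*\approx0.55\ \mathrm{fs}^{-1}.$$

We have not computed $C$ and $T_0$, so the theorems do not certify a value at the delay of $27$ fs used in [13]. For large delay they lead to the following conclusions.

- Each further decimal digit of accuracy costs about $(\log10)/\gamma\approx9$ fs of delay. No layer structure that meets the pump constraint can achieve a better rate.
- Changing $D_0$ gains at most a bounded factor, even if $D_0$ is optimized anew for every delay. This agrees with the observation in [13]. A fixed change of $D_2,\dots,D_l$ also gains at most a bounded factor.
- Relaxing the pump level $\delta$ gains an unbounded factor, but only one of the form $\exp(\text{const}\cdot T^{1/3})$.
- If the target has a fixed reflectivity below one, for instance $\rho=0.9995$, then the asymptotic cost of a digit drops to $(\log10)/\gamma_*\approx4$ fs.
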